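# Optimistic Extensions Can Make the Two-Sided Auction/Sequential Shortest Path Algorithm Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that two accelerations of the auction/sequential shortest path algorithm for minimum cost flow, optimistic extensions and two-sided operation, can take exponential time when combined. For every $k$ we give a graph with $O(k)$ nodes, with fixed costs and starting prices, on which sending $U$ units of flow takes exactly $U$ augmentations. This holds whenever at most $k$ consecutive searches start from the same side. No tie ever occurs, so no tie-breaking rule can help. When starting nodes are served from a suitably ordered queue, the example extends to the first $\epsilon$-scaling phase, with zero initial prices and $\epsilon$ equal to one eighth of the cost range.

We also show that both accelerations are needed. A one-sided optimistic phase without ties makes $O(NA)$ augmentations, for $N$ nodes and $A$ arcs. A two-sided phase with the original extension test, or with the optimistic test made strict, makes $\Theta(N^2A)$ augmentations in the worst case over problems and orders of starting nodes.

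## 1. INTRODUCTION

Let $(\mathcal N,\mathcal A)$ be a directed graph with $N$ nodes and $A\ge N-1$ arcs. Given integer costs $a_{ij}$, flow bounds $b_{ij},c_{ij}$, and supplies $s_i$, the minimum cost flow problem is

$$\text{minimize}\quad\sum_{(i,j)\in\mathcal A}a_{ij}x_{ij}\tag{LNF}$$

subject to $b_{ij}\le x_{ij}\le c_{ij}$ for all arcs and $g_i=0$ for all nodes, where

$$g_i=s_i+\sum_{\{j\mid(j,i)\in\mathcal A\}}x_{ji}-\sum_{\{j\mid(i,j)\in\mathcal A\}}x_{ij}$$

is the surplus of $i$. An arc of *capacity* $c$ is one with flow range $[0,c]$.

The auction/sequential shortest path algorithm of Bertsekas [Ber95] solves (LNF) by augmenting along paths that it builds one arc at a time, while maintaining $\epsilon$-complementary slackness ($\epsilon$-CS). A bound of $O(N^2A\log(NC))$, where $C$ is the cost range, is stated there for the basic method with $\epsilon$-scaling. The version that performed best on many of the difficult test problems has two further features. It makes *optimistic extensions*, along arcs whose reduced cost is merely nonpositive. It is also *two-sided*: it searches from nodes of negative surplus as well as from nodes of positive surplus. No complexity bound is given for this version, and we know of none in later work.

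In this paper we show that no bound in terms of $N$, $A$, and $C$ exists for it under the switching rules described below, which include plain alternation. Each augmentation moves at least one unit, so the initial total positive surplus bounds the number of augmentations. We attain this trivial bound on a fixed graph with fixed costs (Proposition 2), and we transfer the example to the usual start of $\epsilon$-scaling (Proposition 3). We then determine what happens when either feature is removed.

| Searches | Extension test | Augmentations per phase |
|---|---|---|
| One-sided | optimistic, no ties | $O(NA)$ |
| Two-sided, any order | original or strict | $O(N^2A)$, attained for some order |
| Two-sided, alternating | optimistic, no ties | unbounded for fixed $N,A,C$ |

Several related examples are known. The Ford-Fulkerson method can be made to push one unit back and forth across the middle arc of a four-node graph [EdK72], but an adversary has to choose the paths. In our example the algorithm's own prices force every choice of arc. Unrestricted mixing of up and down iterations can prevent $\epsilon$-relaxation from terminating (see [BeT89]). The customary safeguard for two-sided auctions is to switch only after irreversible progress [BCT93], and our example obeys it. Zadeh [Zad72], [Zad73] constructed networks that need $\Omega(N^3)$ shortest path augmentations, and we use his idea in Proposition 6. For a recent hard instance of a different auction method, for bipartite matching with prescribed tie-breaking, see [KNW26].

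Section 2 specifies the algorithms, and Section 3 gives the main example. Section 4 adapts it to zero initial prices. Section 5 analyzes the variations whose number of augmentations is independent of the capacities.

## 2. THE ALGORITHMS

An arc $(i,j)\in\mathcal A$ gives a *residual arc* $(i,j)$ of reduced cost $r_{ij}=a_{ij}+p_j-p_i$ if $x_{ij}<c_{ij}$. It gives a residual arc $(j,i)$ of opposite reduced cost if $x_{ij}>b_{ij}$. A flow-price pair $(x,p)$, with $x$ within its bounds, satisfies $\epsilon$-CS if all residual arcs have reduced cost at least $-\epsilon$.

The algorithm of [Ber95] may start from any such pair for which the residual arcs of reduced cost $-\epsilon$ form an acyclic graph. We call these pairs *valid*. The *standard flow* for a price vector $p$ is

$$x_{ij}=c_{ij}\ \text{ if }p_i\ge a_{ij}+p_j,\qquad x_{ij}=b_{ij}\ \text{ otherwise}.\tag{1}$$

Let $\rho_i$ be the least reduced cost of a residual arc leaving $i$. As in [Ber95], we assume that such an arc exists whenever $\rho_i$ is needed. We consider three extension tests:

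$$\textit{exact: }\rho_i=-\epsilon,\qquad\textit{strict: }\rho_i<0,\qquad\textit{optimistic: }\rho_i\le0.$$

The first is the test of the basic algorithm, and the last is Eq. (20) of [Ber95]. The strict test uses the admissibility condition of Goldberg and Tarjan [GoT90]; see also [KiK12].

A *forward search* begins with a path $P$ consisting of one node of positive surplus, the *root*, and repeats the following iteration.

### Typical Iteration of a Forward Search

Let $i$ be the last node of $P$. If the test fails at $i$, go to Step 1. Otherwise choose a residual arc $(i,j)$ of reduced cost $\rho_i$. Go to Step 2 if $j\notin P$, and to Step 3 if $j\in P$.

**Step 1 (Contraction):** Increase $p_i$ by $\rho_i+\epsilon$, and delete $i$ from $P$ unless it is the root.

**Step 2 (Extension):** Append $(i,j)$ to $P$. If $g_j<0$, end the search by augmenting along $P$ by the largest amount that its residual capacities and end surpluses allow.

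**Step 3 (Retreat):** Delete nodes from the end of $P$ until its last node $i$ has $\rho_i>-\epsilon$. Perform Step 1 at that node.

Step 3 is the retreat operation of [Ber95, Section 3], where we understand that the node whose price rises leaves the path, as in any contraction.

A *reverse search* is a forward search in the problem obtained by reversing all arcs and negating all prices and supplies. Thus it starts at a node of negative surplus, follows best incoming arcs, and lowers prices. The one-sided algorithm uses only forward searches, while the two-sided algorithm uses both kinds.

A *run* is a maximal sequence of consecutive searches of the same kind. A *tie* occurs if the test holds and two residual arcs attain the minimum. Since [Ber95] does not specify when to change sides, our main example allows every rule with bounded runs. Our statements concern the algorithm just described, without the early augmentation heuristic, rather than a particular FORTRAN code.

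## 3. THE MAIN EXAMPLE

In this section the test is optimistic and $\epsilon=1000$. Fix positive integers $k$ and $U$. The network $G(k,U)$ has a source $\sigma$ with supply $U$, a sink $\tau$ with supply $-U$, and $2k$ copies of a subnetwork that we call a *toggle*. All other supplies are zero.

A toggle draws a forward search through an arc of unit capacity. The retreats made by that search raise prices so that a later reverse search is drawn through another such arc. The reverse search in turn prepares the toggle for a forward search.

### The Network

Each toggle has nodes $h,y,z,\bar y,\bar z$ and three *cells*. Cell $q$, for $q=1,2,3$, has nodes $u_q,v_q,w_q$. A superscript gives the number of the toggle when needed. There are also nodes $e_1,\dots,e_{2k+1}$ and $\bar e_0,\dots,\bar e_{2k}$, making $32k+4$ nodes in all. We write $f=e_1$ and $\bar f=\bar e_{2k}$.

Nodes $h$ and $v_q$ are joined by a *unit arc*, of cost 0 and capacity 1. The cell is *outward* if $(h,v_q)$ is residual and *inward* if $(v_q,h)$ is residual. All other arcs have capacity $U$. Each cell has the following arcs.

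| Kind | Arcs | Cost |
|---|---|---|
| steep | $(u_q,v_q),\ (v_q,w_q)$ | $-1000$ |
| steep | $(\bar y,v_q),\ (v_q,y)$ | $-960$ |
| steep | $(\bar f,u_q),\ (w_q,f)$ | $-800$ |
| trigger | $(z,w_q),\ (u_q,\bar z)$ | $10q-200$ |
| trigger | $(z,u_q),\ (w_q,\bar z)$ | $10q+100$ |

The remaining arcs are called *links*. In the following table, $j=1,\dots,2k$.

| Kind | Links | Cost |
|---|---|---|
| entry | $(e_j,h^j),\ (h^j,\bar e_j)$ | $-10$ |
| internal | $(y^j,z^j),\ (\bar z^j,\bar y^j)$ | $-10$ |
| bypass | $(h^j,e_{j+1}),\ (\bar e_{j-1},h^j)$ | $-20$ |
| exit | $(z^j,e_{\max\{j,k\}+1}),\ (\bar e_{\min\{j-1,k\}},\bar z^j)$ | $-10$ |
| first | $(\sigma,f),\ (\bar f,\tau)$ | $-20$ |
| last | $(e_{2k+1},\tau),\ (\sigma,\bar e_0)$ | $-10$ |

The problem is feasible, since the path $\sigma,e_1,h^1,e_2,\dots,e_{2k+1},\tau$ has capacity $U$.

The construction has a *mirror symmetry* that exchanges forward and reverse searches. It reverses all arcs, negates prices and supplies, sends toggle $j$ to toggle $2k+1-j$, and interchanges

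$$\sigma\leftrightarrow\tau,\quad e_j\leftrightarrow\bar e_{2k+1-j},\quad y\leftrightarrow\bar y,\quad z\leftrightarrow\bar z,\quad u_q\leftrightarrow w_q.$$

It turns outward cells into inward cells and conversely.

### Operation of a Toggle

A toggle is *forward-ready* or *reverse-ready* if its cells, in some order, match the three rows of the corresponding column below. The triples are $(p_{u_q},p_{v_q},p_{w_q})$, and each price may differ from the listed value by at most 2.

| Forward-ready | Reverse-ready |
|---|---|
| outward, $(-200,-40,-40)$ | inward, $(-40,-40,200)$ |
| inward, $(-200,-40,-40)$ | inward, $(40,40,200)$ |
| outward, $(-200,40,40)$ | outward, $(40,40,200)$ |

The two states are mirror images, up to the order of the rows.

We call an $\epsilon$-CS pair *regular* if the following hold:

- Only $\sigma$ and $\tau$ have nonzero surplus.
- All nodes outside the cells have price 0.
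- No arc of capacity $U$, other than a unit arc, is saturated.
- All arcs incident to the nodes $u_q,w_q$ have zero flow.

**Proposition 1:** Suppose that $(x,p)$ is regular. Suppose also that a forward search reaches node $h$ of a toggle along a path that contains $f$ and no other node of that toggle.

(a) If the toggle is reverse-ready, the path is extended by its bypass link.

(b) If the toggle is forward-ready, the path is eventually extended through some $v_q$, then $y$ and $z$, and then the exit link. After one unit is sent along this path, the toggle is reverse-ready.

In both cases there is no tie, the test never fails, and only cell nodes of this toggle change price or are deleted from the path.

**Proof:** The cell prices will remain in the ranges

$$-202\le p_{u_q}\le42,\qquad |p_{v_q}|\le42,\qquad -42\le p_{w_q}\le202.$$

Hence steep arcs have reduced cost below $-750$, and all other residual arcs have reduced cost above $-240$. Reversals of links and steep arcs have positive reduced cost, and reversals of triggers are not residual. We may therefore ignore all reversals except those of unit arcs. Below, "about" means within 4.

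The bypass link leaving $h$ has reduced cost $-20$, and the other link leaving $h$ has reduced cost $-10$. An outward cell offers an arc of reduced cost $p_{v_q}$. In case (a) the only such value is about 40, so the bypass is chosen.

In case (b), let $\alpha,\beta,\gamma$ be the cells matching the three rows, in that order. The search proceeds as follows.

1. At $h$, the arc to $v_\alpha$ has reduced cost about $-40$ and is chosen.

2. At $v_\alpha$, the arcs to $w_\alpha$ and $y$ have reduced costs about $-1000$ and $-920$. The path extends to $w_\alpha$, whose best arc leads to $f\in P$. A retreat sets $p_{w_\alpha}=200$ and deletes $w_\alpha$.

3. Whenever $p_{w_q}=200$, the arcs from $v_q$ to $y$ and $w_q$ have reduced costs $-960-p_{v_q}$ and $-800-p_{v_q}$, so $y$ is preferred. The path thus extends to $y$ and then to $z$.

4. At $z$, the exit has reduced cost $-10$, and the arc to $w_\alpha$ has reduced cost $10\alpha>0$. The arcs to $w_\beta$, $w_\gamma$, and $u_q$ have reduced costs about
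$$10\beta-240,\qquad10\gamma-160,\qquad10q-100,$$
respectively. So $w_\beta$ is visited first and $w_\gamma$ next. As in item 2, each is raised to 200 and deleted. Its arc from $z$ then has positive reduced cost.

5. Next $u_1,u_2,u_3$ are visited in turn. The best arc of $u_q$ leads to $v_q$.
   - If $q=\alpha$, then $v_q\in P$. A retreat sets $p_{u_\alpha}=p_{v_\alpha}$ and deletes $u_\alpha$.
   - If $q\ne\alpha$, the path extends to $v_q$, whose best arc leads to $y\in P$. By $\epsilon$-CS, $p_{v_q}\le40$. If $p_{v_q}<40$, a retreat raises it to 40 and deletes $v_q$, and the path extends to $v_q$ again. Once $p_{v_q}=40$ we have $\rho_{v_q}=-\epsilon$, so the retreat passes over $v_q$, sets $p_{u_q}=40$, and deletes $u_q$.

   In either case $(z,u_q)$ now has positive reduced cost.

6. The exit is now the only arc of nonpositive reduced cost leaving $z$, and it is chosen.

Every minimum above is unique. Sending one unit makes cell $\alpha$ inward. Cells $\alpha,\beta,\gamma$ then match the three rows of the reverse-ready column. **Q.E.D.**

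### The Number of Augmentations

We start with zero flow and with zero prices outside the cells. Toggles $1,\dots,k$ are forward-ready, with their unit arcs oriented accordingly. Their price triples are

$$(-199,-39,-38),\qquad(-199,-39,-38),\qquad(-199,39,40).$$

Toggles $k+1,\dots,2k$ are their mirror images. The table of costs shows that for this pair

$$r_{ij}>-\epsilon\quad\text{for every arc }(i,j).\tag{2}$$

Thus the pair is valid and regular.

**Proposition 2:** Start the two-sided optimistic algorithm on $G(k,U)$ from this pair. If every run has at most $k$ searches, then no tie occurs and the algorithm makes exactly $U$ augmentations.

**Proof:** Call toggles $1,\dots,k$ the first group, and the others the second group. Consider a forward search from a regular pair for which every toggle is in one of the two states. Assume that some toggle of the first group is forward-ready.

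The search moves from $\sigma$ to $f$. By Proposition 1, it bypasses toggles until it meets the first forward-ready one. It crosses a unit arc there and exits to $e_{k+1}$. It then visits every toggle of the second group, crossing the forward-ready ones and bypassing the others, and arrives at $\tau$. The augmentation moves exactly one unit.

Afterwards the first group has one forward-ready toggle fewer, and the whole second group is reverse-ready. The pair remains regular unless this was augmentation number $U$.

By symmetry, a reverse search moves exactly one unit if the second group has a reverse-ready toggle. It uses up one such toggle and leaves the whole first group forward-ready.

It follows by induction that every forward run begins with $k$ forward-ready toggles in the first group. Likewise, every reverse run begins with $k$ reverse-ready toggles in the second group. Since a run has at most $k$ searches, every augmentation moves one unit. **Q.E.D.**

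For alternating searches, $k=1$ gives a single graph with 36 nodes. The input has $O(\log U)$ bits, so the running time is exponential in its length.

Random switching also fails. Suppose that a fair coin decides the side of each search, and take $U=2^{k-1}$. The first $U$ tosses contain $k+1$ consecutive equal outcomes with probability at most $U2^{-k}=1/2$. Hence there are $2^{\Omega(N)}$ augmentations with probability at least $1/2$.

## 4. ZERO INITIAL PRICES AND $\epsilon$-SCALING

The starting pair of Section 3 has residual cycles of negative cost, which the standard flow (1) never has. We now show that the algorithm can create the same situation by itself.

A *$k$-queue rule* keeps the nodes of nonzero surplus in a queue, initially in index order. The first node serves as root for between 1 and $k$ searches, the number being chosen in any way, and then moves to the rear. A node leaves the queue when its surplus becomes zero. For $k=1$ this is round-robin selection.

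**Proposition 3:** For all integers $k\ge1$ and $\kappa\ge8$, there is a graph with $O(k)$ nodes and arcs, a numbering of its nodes, and nonnegative integer costs of range $C=1000\kappa$, with the following property. For every $U\ge1$ there are feasible integer supplies and capacities, of magnitude $O(U+k)$, for which the two-sided optimistic algorithm makes more than $U$ augmentations and meets no tie. Here the algorithm uses $\epsilon=C/\kappa$, zero initial prices, the standard flow, and any $k$-queue rule.

The case $\kappa=8$ is the default ratio reported in [Ber95] for the auction phase that initializes RELAX-IV.

**Proof:** We modify $G(k,U)$. Let $r_{ij}$ denote its initial reduced costs.

*Construction.* Replace each link $(i,j)$ by three new nodes $m_1,m_2,m_3$ and four arcs, to which we assign the following values of $r$.

| Arc | $(i,m_1)$ | $(m_1,m_2)$ | $(m_3,m_2)$ | $(m_3,j)$ |
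|---|---|---|---|---|
| $r$ | $r_{ij}$ | $0$ | $10$ | $r_{ij}$ |
| Capacity | $U$ | $U+1$ | $U$ | $U$ |

Assign a target price $\pi$ to each node as follows, where outward and inward refer to the initial state.

| Nodes | $\pi$ |
|---|---|
| $\tau$ | 0 |
| $m_2$ | 1000 |
| $m_1$ | 1500 |
| $\sigma$, $y$, $\bar z$, all $e_j$, all $\bar e_j$ except $\bar f$ | 2000 |
| $w_q$ | 3000 |
| $v_q$ in an outward cell | 4000 |
| $h$ | 4500 |
| $v_q$ in an inward cell | 5000 |
| $u_q$, $\bar y$ | 6000 |
| $z$, $\bar f$ | 7000 |
| $m_3$ | 7500 |

Give each arc $(i,j)$ the new cost $r_{ij}+\pi_i-\pi_j$, so that its reduced cost at prices $\pi$ is $r_{ij}$. The target price drops by at least 1000 along steep arcs and by at least 500 along all other arcs. By (2), and because $r_{ij}>-240$ on arcs that are not steep, the new costs are positive. They are also less than 8000.

Add a node $o$. Every node $i$ in the last table, except $\tau$ and the nodes $m_1,m_2$, gets a *pin*: an arc $(i,o)$ of capacity 1 and cost $\pi_i-\epsilon$. The arc $(m_1,m_2)$, whose cost is $\pi_{m_1}-\epsilon$, serves as the pin of $m_1$.

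For each link, add two more nodes $m_4,m_5$ and the following arcs:

- $(m_4,m_3)$, with cost 1 and capacity $U$;
- $(m_2,m_5)$ and $(m_5,m_2)$, each with cost 0 and capacity 1;
- $(m_2,o)$, with cost 500 and capacity 1.

Finally, add an arc $(\tau,\sigma)$ of capacity 1 and cost $C$. It fixes the cost range and will never be examined.

The supplies are $U+1$ at $\sigma$, 1 at every other node with a pin, $U$ at each $m_4$, and 1 at each $m_5$. They are $-(U+1)$ at each $m_2$ and $-U$ at $\tau$. The supply of $o$ makes the total zero.

The nodes are numbered in this order: the pinned nodes other than $\sigma$, by nondecreasing $\pi$; the nodes $m_4$; the nodes $m_5$; then $\sigma$, $\tau$, and the rest.

At zero prices, the standard flow is zero except on the two opposite arcs between each $m_2$ and $m_5$. These are both saturated. This changes no surplus, and leaves one residual arc of cost zero in each direction.

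*The pinned nodes.* When such a node $i$ becomes the root, no flow has entered it, and all arcs leaving it have positive reduced cost. A contraction therefore occurs.

Every head of an arc leaving $i$ already has its target price, except that $o$ and the nodes $m_2$ have price zero. The pin limits the new price of $i$ to $\pi_i$. An arc $(m_3,m_2)$ limits it to $\pi_i+10$. Any other arc limits it to $\pi_i+r_{ij}+\epsilon$, which exceeds $\pi_i$ by (2).

Thus $p_i$ becomes $\pi_i$, and the pin is the unique best arc. Its head has negative surplus, so one augmentation balances $i$.

*The nodes $m_4$.* After a contraction, the path extends to $m_3$. There the arc $(m_3,m_2)$ has reduced cost $-990$ and is the unique best arc. An augmentation of $U$ units saturates both arcs and balances $m_4$ and $m_2$.

*The nodes $m_5$.* The path extends at once to $m_2$. The residual arcs from $m_2$ to $m_5,o,m_3,m_1$ have reduced costs

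$$0,\quad500,\quad990,\quad1000.$$

The best one returns to the root, so a retreat sets $p_{m_2}=1000=\pi_{m_2}$. A contraction then sets $p_{m_5}=2000$, and the path extends to $m_2$ again. The four reduced costs are now

$$1000,\quad-500,\quad-10,\quad0.$$

The path extends to $o$, and one unit is sent. No residual arc from $m_5$ to $m_2$ remains.

*The remaining searches.* The first search from $\sigma$ is like that of any pinned node, and it balances $o$. Only $\sigma$ and $\tau$ now remain in the queue, with surpluses $U$ and $-U$. All target prices have been reached.

Each link $(i,j)$ has become a residual path $i,m_1,m_2,m_3,j$. Its arcs have residual capacity $U$ and reduced costs $r_{ij},0,-10,r_{ij}$. Of their reversals, only $(m_2,m_1)$ has nonpositive reduced cost, namely zero. A forward search at $m_2$ strictly prefers $(m_2,m_3)$ to it, and a reverse search at $m_1$ strictly prefers $(i,m_1)$.

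The other added residual arcs are $(m_3,m_4)$, those from $m_2$ to $m_5$, those leaving $o$, and $(\tau,\sigma)$. All have positive reduced cost. They keep it during the execution of Section 3. Indeed, the only ones incident to cell nodes are reversed pins, of reduced cost 1000, and cell prices vary by less than 250.

Each link is therefore traversed in either direction just as before, with no tie or price change at its new nodes. At the old nodes, the arcs of nonpositive reduced cost correspond exactly to those of $G(k,U)$. The queue rule gives runs of at most $k$ searches from now on, so Proposition 2 yields $U$ more augmentations. The resulting flow is feasible. **Q.E.D.**

## 5. VARIATIONS WITH POLYNOMIALLY MANY AUGMENTATIONS

We now consider one scaling phase, started from prices $p^0$ and their standard flow. As usual, we assume that some feasible flow $x^0$ satisfies $\theta\epsilon$-CS with $p^0$, where $\theta$ is a constant. Let $L=(1+\theta)N$.

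We recall the standard price estimate [BeE88], [GoT90]. Let $(x,p)$ satisfy $\epsilon$-CS, and let $g_i>0$. Decomposing $x^0-x$ gives a simple residual path from $i$ to a node $j$ with $g_j<0$, whose reversal is residual for $x^0$. Adding the two sets of slackness conditions along it, we obtain

$$(p_i-p_i^0)+(p_j^0-p_j)\le L\epsilon.\tag{3}$$

Likewise, every $j$ with $g_j<0$ satisfies (3) with some $i$ of positive surplus.

Surpluses move only towards zero. A node of positive surplus never has its price lowered, and a node of negative surplus never has its price raised. Both terms of (3) are therefore nonnegative. So, even in the two-sided algorithm, *a price moves monotonically, by at most $L\epsilon$ in total, while its node has nonzero surplus.*

### One-Sided Searches

**Proposition 4:** A phase of the one-sided optimistic algorithm in which no tie occurs has $O(NA)$ augmentations.

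**Proof:** Every node $i$ on the current path satisfies $p_i\le p_i^0+L\epsilon$. For a node of nonzero surplus this was just shown. For any other node, imagine sending one unit to it from the root along $P$. This preserves $\epsilon$-CS, and (3) applies. In particular, each node has at most $L+1$ *large* price rises, meaning rises of at least $\epsilon$.

We use two observations. First, at an augmentation each path arc is still the unique best arc leaving its tail. This is because, since it was appended, the prices of its ends have stayed fixed and other prices have not fallen. Second, $\min\{\rho_i,0\}$ cannot decrease while $p_i$ is fixed, because new residual arcs have nonnegative reduced cost.

At most $N$ augmentations saturate no arc, since each of them balances a node.

Suppose that a residual arc $(i,j)$ is saturated at reduced cost $-\delta<0$, and later again at a negative reduced cost. In between its reversal is used, at which time $r_{ij}\ge0$. Hence $p_j$ has risen by at least $\delta$, and $p_i$ must rise before the second saturation. By the two observations, the first rise of $p_i$ after the first saturation is at least $\epsilon-\delta$. Thus $p_i+p_j$ grows by at least $\epsilon$ between the saturations. At most $2A(2L+1)$ augmentations therefore saturate an arc of negative reduced cost.

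In any remaining augmentation, the first saturated arc $(i,j)$ of the path has reduced cost zero. Just before the augmentation, all other residual arcs leaving $i$ have positive reduced cost. There are two cases.

(a) Node $i$ is the root, or the path enters it by an arc of negative reduced cost. Then $\rho_i>0$ afterwards. Node $i$ cannot lie on another augmenting path until it has had a large rise.

(b) The path enters $i$ by an arc $(i',i)$ of reduced cost zero. This arc is not saturated. Afterwards $\rho_{i'}=\rho_i=0$, with the minima attained by $(i',i)$ and its reversal. While these two prices are fixed, a search without ties can leave either node only towards the other. So neither node lies on another augmenting path until one of them has had a price rise, and the first such rise is large.

In both cases, some node of the path has a large rise before it next lies on an augmenting path, or never lies on one again. Charge the augmentation to that node. Each node is charged at most $L+2$ times, and the result follows. **Q.E.D.**

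### Exact and Strict Tests

In a two-sided phase, the prices of balanced nodes can oscillate. We therefore measure progress only at nodes of nonzero surplus.

**Proposition 5:** With the exact or the strict test, a two-sided phase has at most $A(NL+1)+N=O(N^2A)$ augmentations, for every choice of roots and every way of breaking ties. With the strict test, no retreat occurs and each search has $O(N^2)$ iterations.

**Proof:** Let $\Phi$ be the total absolute price change made so far at nodes that had nonzero surplus at the time of the change. We have $\Phi\le NL\epsilon$.

Divide the augmentations into *stages*. A stage starts at an augmentation and includes all later ones made before $\Phi$ has grown by a further $\epsilon$. There are at most $NL+1$ stages.

Let $\bar p$ and $\bar r$ be the prices and reduced costs at the start of a stage. We claim that every residual arc used by an augmentation of the stage has $\bar r<0$.

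For the exact test we use induction. Every current residual arc has $\bar r\ge-\epsilon$, since it was residual at the start of the stage or is the reversal of an arc used since. On an augmenting path $P$ from $i$ to $j$, all current reduced costs equal $-\epsilon$. Hence

$$\sum_{e\in P}(\bar r_e+\epsilon)=(p_i-\bar p_i)+(\bar p_j-p_j)<\epsilon.$$

The terms on the left are nonnegative, so each $\bar r_e$ is negative.

For the strict test, every price change has magnitude at least $\epsilon$. The ends of an augmenting path $P$ therefore have not changed price during the stage. Suppose that some interior node has, and let $v$ be the one changed most recently.

If the change was a rise, all residual arcs entering $v$ then had nonnegative reduced cost. The arc of $P$ entering $v$ has negative reduced cost, unchanged since that moment, so it became residual later. This requires an augmentation along its reversal, which has positive reduced cost, a contradiction. A price drop is symmetric. Thus no price on $P$ has changed, and the claim follows.

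By the claim, each arc is used in only one direction within a stage, so at most $A$ augmentations of the stage saturate an arc. At most $N$ augmentations of the whole phase saturate none. This proves the first assertion.

Under the strict test, the residual arcs of negative reduced cost form an acyclic graph. There are none initially, and augmentations create none. A rise leaves none entering its node, and a drop leaves none leaving it. Hence there are no retreats.

Finally, let $\hat p$ be the prices at the start of a forward search from $i$, and let $v$ be the last node of the current path. The reduced cost of this path is at most 0 under $p$ and at least $-N\epsilon$ under $\hat p$. Therefore

$$p_v-\hat p_v\le p_i-\hat p_i+N\epsilon\le(L+N)\epsilon.$$

Each node is thus contracted $O(N)$ times in the search. Extensions outnumber contractions by at most $N$. Reverse searches are symmetric. **Q.E.D.**

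Replacing $\rho_i\le0$ by $\rho_i<0$ thus makes every two-sided phase polynomial. The bound is larger than that of Proposition 4 by a factor of $N$, and we now show that this factor is necessary.

**Proposition 6:** For all integers $1\le d\le n$, there is a feasible problem with zero costs, $N=\Theta(n)$, and $A=\Theta(nd)$, with the following property. Start from zero prices with any $\epsilon>0$, and serve the roots in index order, each until it is balanced. Then the two-sided algorithm, with the exact or the strict test, makes $\Omega(N^2A)$ augmentations along paths of $\Omega(N)$ arcs, however ties are broken.

**Proof:** We first build an acyclic network $H$ of Zadeh's type. It has node sets $X,Y$ of size $n$, joined by a $d$-regular bipartite graph of unit capacity arcs from $X$ to $Y$. There are arcs of capacity $d$ from a node $\lambda$ to each node of $X$, and from each node of $Y$ to a node $\mu$.

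Add two chains $\xi_0\to\dots\to\xi_{4n}$ and $\eta_{4n}\to\dots\to\eta_0$. For $q=1,\dots,n$, add two *connectors* of index $q$ and capacity $nd$. They are $(\xi_{4q},\lambda)$ and $(\mu,\eta_{4q})$ for odd $q$, and $(\xi_{4q},\mu)$ and $(\lambda,\eta_{4q})$ for even $q$. Put $F=n^2d$. All capacities not otherwise specified are $nF+1$.

Starting from zero flow, send flow from $\xi_0$ to $\eta_0$ along residual paths with fewest arcs. We claim that this proceeds in $n$ rounds of $nd$ unit augmentations. Round $q$ saturates the connectors of index $q$. It fills the bipartite arcs if $q$ is odd and empties them if $q$ is even.

Indeed, while round $q$ is unfinished, there is a path of $8q+5$ arcs through its two connectors and one bipartite arc. Connectors of smaller index are saturated. A path that first leaves the $\xi$-chain, or last enters the $\eta$-chain, at a larger index has at least $8q+6$ arcs. A passage between $\lambda$ and $\mu$ through a chain takes at least six arcs instead of three. This proves the claim, so sending $F$ units takes $F$ augmentations.

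Let $D$ be the number of nodes of $H$. Attach a path of $D$ arcs leading into $\xi_0$, with arcs into its first node from sources $\sigma_1,\dots,\sigma_n$ of supply $F$. Attach another path of $D$ arcs leading out of $\xi_0$, with arcs from its last node to sinks $\tau_1,\dots,\tau_n$ of supply $-F$. Add nodes $\sigma_0,\tau_0$ with supplies $nF,-nF$, and arcs $(\sigma_0,\eta_0)$, $(\eta_0,\tau_0)$. The numbering begins $\sigma_1,\tau_1,\dots,\sigma_n,\tau_n$.

To make the standard flow zero, represent each arc of capacity $c$ by the opposite arc with flow range $[-c,0]$. This does not affect the residual arcs, and we keep the original orientation in the description.

All reduced costs are multiples of $\epsilon$, so the two tests coincide. An augmenting path $P$ from $i$ to $j$ has $p_i-p_j=\epsilon|P|$. Any residual path $Q$ from $i$ to a node $j'$ has $p_i-p_{j'}\le\epsilon|Q|$.

Suppose that $H$ is empty when $\sigma_i$ becomes the root. Each unserved sink $\tau_j$, $j\ge1$, has price zero, since no residual arc leaves it and so no reverse search has visited it. Also $p_{\tau_0}\le0$. Until $F$ units have crossed $H$, the root is strictly closer to $\tau_0$ than to these sinks. By the preceding relations, every augmenting path is a shortest path to $\tau_0$. Hence $\sigma_i$ requires $F$ augmentations, each with more than $D$ arcs.

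Next $\tau_i$ becomes the root. While $H$ carries flow, it contains a residual path from $\eta_0$ to $\xi_0$. The symmetric argument shows that all $F$ units are drawn from $\sigma_0$. The net flow through $H$ then vanishes, and since $H$ is acyclic, it is empty again.

Repeating this for $i=1,\dots,n$ gives at least $nF=n^3d=\Omega(N^2A)$ augmentations. **Q.E.D.**

The phase in Proposition 6 makes $\Omega(N^3A)$ individual arc flow changes. Thus, when flows are updated arc by arc and the order of roots is unrestricted, the bound $O(N^2A\log(NC))$ does not extend to the two-sided algorithm even without optimistic extensions.
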